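# Blind Separation of Nearly Gaussian Sources: A Sharp Threshold and the Exact Minimax Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how well a fixed number of temporally independent sources can be separated when their unknown densities approach the Gaussian one. Each source is assumed to have an exponential moment and a score function with β ≥ 2 derivatives bounded in mean square. Its Fisher information exceeds the Gaussian value by an amount of order ε², of which at least ε² comes from a fixed interval. As ε → 0, two explicit record lengths T₀ ≪ T₁ govern the problem. If T/T₀ stays below 1, then for least favorable sources no method does asymptotically better than ignoring the data. If T/T₀ stays above 1 and T is polynomial in 1/ε, the minimax mean square contamination (with the usual truncation of the loss) is the worst-case Cramér–Rao bound divided by an explicit function of T/T₁. In this range the bound is uniformly attainable if and only if T/T₁ → ∞. The minimax error is reached by a procedure that uses the constants of the class but not the densities.**

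***Index Terms*—Cramér–Rao bound, minimax estimation, nearly Gaussian sources, phase transition, separation of sources.**

## I. Introduction

This paper concerns the blind separation of independent sources that are close to Gaussian. For a source $S_i$ with unit variance, density $f_i$ and score $\psi_i=-(\ln f_i)'$, put $\varepsilon_i^2=E[\psi_i(S_i)-S_i]^2$. This is the excess of its Fisher information over the Gaussian value. Pham and Garat [15] found that the smallest asymptotic variance of the contamination of source $i$ by source $j$, for a record of length $T$, is

$$\frac{1+\varepsilon_j^2}{T[(1+\varepsilon_i^2)(1+\varepsilon_j^2)-1]}\approx\frac1{T(\varepsilon_i^2+\varepsilon_j^2)}.\tag{1.1}$$

They approached this bound by projecting the unknown scores on a space of separating functions. On a one-parameter family, they observed that the bound explodes near the Gaussian law while the efficiency of the projection remains high. One may then ask how long a record is needed for nearly Gaussian sources of unknown shape, and whether (1.1) remains attainable for them.

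For fixed densities, ignorance costs nothing asymptotically. Amari and Cardoso [1] developed the semiparametric theory, and Chen and Bickel [5] proved efficiency for a projection of growing dimension; see also [18]. These results are not uniform near the Gaussian law, and the minimax rates of [3] assume kurtoses bounded away from zero. Sokol *et al.* [17] study identifiability when a Gaussian law receives a vanishing contamination of fixed shape. Lee and Mesters [13] give tests that remain valid under weak non-Gaussianity, and [19] concerns minimax risk near nonidentified points. We know of no earlier determination of the threshold, or of the exact error, for nearly Gaussian sources of unknown shape.

We obtain both for a class of smooth scores. The threshold is all-or-nothing: an arbitrarily small relative increase of the record length takes the worst-case error from that of a guess to a power of $\varepsilon$. Above the threshold lies a range in which the sources can be separated although their scores cannot be learned. There the best blind method misses (1.1) by an unbounded factor, which we compute.

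Several tools are borrowed. Extremal problems over ellipsoids, weighted quadratic statistics and truncated second moments come from nonparametric estimation and testing [8], [12], [16]. The closest calculation to ours is that of Dalalyan *et al.* [7] for the shift of a symmetric signal in Gaussian white noise. They use a weighted contrast and average the unknown signal over a Gaussian prior, which yields a second-order correction to the risk. Here the same mechanism acts at first order. All-or-nothing transitions are known in other models [14]. Our auxiliary contrast combines Hermite functions [11], Gaussian damping [2] and an inequality of the type used by Comon [6].

The observations are $\mathbf X(t)=\mathbf{AS}(t)$, $t=1,\dots,T$, where $\mathbf A$ is an unknown invertible matrix of fixed order $K\ge2$. All the $S_i(t)$ are independent, and $S_i(t)$ has density $f_i$. For an estimated separating matrix $\hat{\mathbf B}$, put $\mathbf C=\hat{\mathbf B}\mathbf A$. The average squared contamination is

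$$\mathcal D=\min_\pi\frac1{K(K-1)}\sum_{i\ne j}\left(\frac{C_{\pi(i)j}}{C_{\pi(i)i}}\right)^2,$$

where $\pi$ runs over the permutations and a zero denominator gives $+\infty$. We write $\gamma$ for the standard normal density, $\hat E$ for the time average and $O(K)$ for the orthogonal group.

## II. The Limits of Blind Separation

### A. The Class of Sources

Fix an integer $\beta\ge2$ and constants $L,R>0$ and $B\ge3$. Let $\mathcal F(\varepsilon)$ be the set of positive densities with zero mean and unit variance whose score $\psi$ has $\beta$ weak derivatives and satisfies

$$Ee^{|S|}\le B,\qquad E[\psi(S)-S]^2\le B\varepsilon^2,\tag{2.1}$$

$$E[\psi^{(\beta)}(S)]^2\le R^2,\tag{2.2}$$

$$\min_{a,b}E\big\{[\psi(S)-aS-b]^2\,1_{|S|\le L}\big\}\ge\varepsilon^2.\tag{2.3}$$

The last two conditions prevent the non-Gaussianity from hiding in arbitrarily fast oscillations, or in tails that the record never visits. The largest value of (1.1) on this class is $(1+o(1))/(2T\varepsilon^2)$. We put

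$$\Omega=(R/\varepsilon)^{1/\beta},$$

which is the highest frequency at which the score can oscillate with amplitude $\varepsilon$.

All limits are for $\varepsilon\to0$, and all estimates are uniform over the class. A quantity is called *negligible* if it is $O(\Omega^{-k})$ for every $k$.

### B. Statement of the Results

For $d=3,5$, let $c_d=2(2\beta+d)\,[d/(4\beta+d)]^{1+d/(2\beta)}$. Define

$$T_0=\frac{2\Omega^{5/2}}{\varepsilon^2}\sqrt{\frac{(K-1)L\ln\Omega}{\pi c_5}},\qquad T_1=\frac{2L\Omega^3}{\pi\varepsilon^2},\qquad\tau=\frac T{T_1}.$$

With $q_{\lambda\mu}(x)=1-[1-(\lambda-\mu x^{2\beta})_+]^{1/2}$, define also

$$\operatorname{eff}(\tau)=\max_{0\le\lambda\le1,\ \mu>0}\left\{\lambda-\mu-\frac1\tau\int_0^\infty x^2q_{\lambda\mu}^2(x)\,dx\right\}.\tag{2.4}$$

*Theorem 2.1:* Assume that $\limsup T/T_0<1$. There are probability distributions on $\mathcal F(\varepsilon)$ with the following property. Draw the $f_i$ independently from this distribution, and draw $\mathbf A$ from any fixed law on $O(K)$ with bounded Haar density. Then the total variation distance between the law of the record and that of $T$ independent standard Gaussian vectors tends to zero.

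One may apply this to each cell of a fine partition of $O(K)$. For Haar distributed $\mathbf A$, it follows that the smallest value of $E\min(\mathcal D,1)$ tends to the value achievable with no data.

*Theorem 2.2:* Assume that $\liminf T/T_0>1$ and $\ln T=O(\ln\Omega)$. Put $\mathcal I=2T\varepsilon^2\operatorname{eff}(\tau)$ and

$$\mathcal R_\Lambda=\inf_{\hat{\mathbf B}}\ \sup_{\mathbf A,\ f_1,\dots,f_K\in\mathcal F(\varepsilon)}E\min(\mathcal I\,\mathcal D,\Lambda).$$

Then

$$\lim_{\Lambda\to\infty}\liminf_{\varepsilon\to0}\mathcal R_\Lambda=\lim_{\Lambda\to\infty}\limsup_{\varepsilon\to0}\mathcal R_\Lambda=1.$$

The minimax contamination is therefore $1/[2T\varepsilon^2\operatorname{eff}(T/T_1)]$. By Proposition 2.1 below, there are four regimes.

| Record length | Minimax contamination |
|---|---|
| $\limsup T/T_0<1$ | does not tend to zero |
| $\liminf T/T_0>1$ and $T\ll T_1$ | $T_1/(2c_3T^2\varepsilon^2)$ |
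| $T\sim\tau T_1$ | $1/[2T\varepsilon^2\operatorname{eff}(\tau)]$ |
| $T\gg T_1$ | $1/(2T\varepsilon^2)$ |

Just above $T_0$, the contamination is already of order $1/(\Omega^2\ln\Omega)$.

### C. The Efficiency Function

In this subsection, integrals are over $x>0$. For $d=3,5$, put

$$r_d(x)=\frac{c_d}{4\beta}(4\beta+d-dx^{2\beta})_+,\qquad p_d(x)=x^{d-3}r_d(x).$$

Direct integration gives

$$\int x^2p_d=\int x^{2\beta+2}p_d=1,\qquad\int x^2p_3^2=c_3,\qquad\int p_5^2=c_5.\tag{2.5}$$

Call $p\ge0$ *admissible* if it is continuous with compact support in $(0,\infty)$ and satisfies $1<\int x^2p<2$ and $\int x^{2\beta+2}p<1$.

*Proposition 2.1:* The function eff is continuous and nondecreasing, with values in $(0,1)$. It tends to 1 at infinity, and $\operatorname{eff}(\tau)\sim c_3\tau$ at zero. For any $\tau_*\in[0,\infty]$ and $\delta>0$, some admissible $p$ satisfies

$$\limsup_{\tau\to\tau_*}\frac1{\operatorname{eff}(\tau)}\int\frac{\tau x^2p^2}{1+\tau p}\le1+\delta.\tag{2.6}$$

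There is also an admissible $p$ with $\int p^2\le(1+\delta)c_5$.

*Proof:* The objective in (2.4) is positive for small $\lambda=2\mu$. On the set where it exceeds a positive constant, $(\lambda,\mu)$ stays in a compact subset of $(0,1]^2$. The maximum is thus attained and lies in $(0,1)$. As a supremum of decreasing affine functions of $1/\tau$, eff is continuous and nondecreasing. Taking $\lambda=1$ and $\mu$ small gives the limit at infinity.

For $q=q_{\lambda\mu}$, we have $2q-q^2=(\lambda-\mu x^{2\beta})_+$. Hence (2.5) gives

$$\lambda-\mu\le2\int x^2p_3q\le\tau^{-1}\int x^2q^2+c_3\tau,$$

so $\operatorname{eff}(\tau)\le c_3\tau$. The choice $(\lambda-\mu x^{2\beta})_+=2\tau p_3$ gives $\operatorname{eff}(\tau)\ge c_3\tau-O(\tau^2)$.

Now let $\tau=\tau_*\in(0,\infty)$. Take the maximizing $q$ and put $\tau p=q/(1-q)$. The optimality conditions are

$$\int x^{2\beta+2}p=1,\qquad m_0:=1-\int x^2p\ge0,$$

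with $m_0=0$ unless $\lambda=1$. Substitution gives $\operatorname{eff}(\tau)=m_0+\int\tau x^2p^2/(1+\tau p)$.

The last integral is a 1-Lipschitz function of $p\in L^1(x^2dx)$. Replace $p(x)$ by $b^3p(bx)$ with $b>1$ near 1, which makes $\int x^{2\beta+2}p<1$. Add a bump of $x^2dx$-mass $m_0$ very near the origin, and multiply by a constant slightly above 1. A continuous compactly supported approximation then satisfies (2.6). The remaining assertions follow from the same operations, without the bump, applied to $p_3$ and $p_5$. ■

To prove Theorem 2.2, it suffices to consider subsequences along which $\tau\to\tau_*\in[0,\infty]$.

## III. Lower Bounds

### A. A Random Source Density

Let $e_n$ be the real trigonometric orthonormal basis of $L^2[-L,L]$. Let $\omega_n$ be the frequency of $e_n$, and put $x_n=\omega_n/\Omega$. Sums over $n$ are Riemann sums: $\sum h(x_n)\sim(2L\Omega/\pi)\int_0^\infty h$. Fix an admissible $p$, put $s_n=\tau p(x_n)$, and keep only the indices with $s_n>0$. For these, $\omega_n\asymp\Omega$.

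Take a smooth $\chi$ with values in $[0,1]$ and support in $(-L,L)$. Let it equal 1 except within $1/\ln\Omega$ of the ends, with $\chi^{(k)}=O(\ln^k\Omega)$. By integration by parts, the moments $\int x^k\chi e_n\sqrt\gamma$, $k\le2$, are negligible. We may thus subtract from $\chi e_n/\sqrt\gamma$ a negligible combination of three fixed functions in $C_c^\infty(-L,L)$, to obtain $\phi_n$ with $\int x^k\phi_n\gamma=0$ for $k\le2$.

Let $z_n$ be independent, with density proportional to $\gamma(z)\min\{1,(\ln\Omega-|z|)_+\}^2$. Their variance and Fisher information differ negligibly from 1. Define

$$f=\gamma(1+u),\qquad u=\sum a_n\phi_n,\qquad a_n=z_n\sqrt{s_n/T}.$$

We always have $\|\mathbf a\|\le C\varepsilon\Omega^{-1}\ln\Omega$. For any coefficients $\mathbf a$, the Leibniz rule gives

$$\Big\|\sqrt\gamma\,u^{(k)}-\chi\sum a_ne_n^{(k)}\Big\|_2=o(\Omega^k\|\mathbf a\|),\qquad\|u^{(k)}\|_\infty\le C\Omega^{k+1/2}\|\mathbf a\|.\tag{3.1}$$

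Hence $u,\dots,u^{(\beta)}$ tend to zero uniformly, and $f$ is a density with zero mean and unit variance.

*Lemma 3.1:* With probability tending to one, $f\in\mathcal F(\varepsilon)$.

*Proof:* The quadratic form $\|\chi\sum a_ne_n^{(k)}\|_2^2$ in $\mathbf z$ has mean $(1+o(1))\sum\omega_n^{2k}s_n/T$. The norm of its matrix is $O(1/\Omega)$ times the trace, so its relative variance tends to zero. Since $\psi(x)-x=-[\ln(1+u)]'(x)$, (3.1) gives

$$\varepsilon^{-2}E[\psi(S)-S]^2\to\int x^2p,\qquad E[\psi^{(\beta)}(S)]^2\to R^2\int x^{2\beta+2}p$$

in probability. The function $\psi(x)-x$ vanishes outside $[-L,L]$ and is orthogonal to $1$ and $x$ in $L^2(f)$. The minimum in (2.3) therefore equals $E[\psi(S)-S]^2$. Finally, $\int e^{|x|}\gamma<3$. ■

### B. The Information Available to a Blind Method

Draw the $K$ densities independently as above. The record of one source then has likelihood ratio

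$$\mathcal L(y_1,\dots,y_T)=E_{\mathbf a}\prod_t[1+u(y_t)]$$

with respect to Gaussian noise. If $\mathbf A^{-1}=\mathbf W\in O(K)$ has rows $\mathbf w_i$, the whole record has likelihood ratio $\mathcal L_{\mathbf W}=\prod_i\mathcal L(\mathbf w_i\mathbf X)$.

*Proposition 3.1:* Let $\bar u$ be the posterior mean of $u$ given $T-1$ values of the source, and put $\bar\varepsilon^2=E\int\bar u'^2\gamma/(1+\bar u)$. For antisymmetric $\boldsymbol\Theta$, the Fisher information along $\theta\mapsto e^{\theta\boldsymbol\Theta}\mathbf W$ is $T\bar\varepsilon^2\sum_{i\ne j}\Theta_{ij}^2$.

Thus, the non-Gaussianity of the true density in (1.1) is replaced by that of the predictive density $\gamma(1+\bar u)$.

*Proof:* The score is $\sum_{i\ne j}\Theta_{ij}N_{ij}$, where $N_{ij}=\sum_t\partial_t\ln\mathcal L(S_i)\,S_j(t)$. Here $\partial_t\ln\mathcal L=\bar u'(y_t)/[1+\bar u(y_t)]$, with $\bar u$ computed without $y_t$. The $S_j(t)$ are centered and uncorrelated, with unit variance. Hence $EN_{ij}^2=T\bar\varepsilon^2$.

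Gaussian integration by parts gives $E\,\partial_t\ln\mathcal L=Ey_t=0$ and $E[y_{t'}\partial_t\ln\mathcal L]=E[y_ty_{t'}]-1_{t=t'}=0$. By independence of the sources, the $N_{ij}$ for distinct ordered pairs are uncorrelated. ■

*Proof of the lower bound in Theorem 2.2:* We use the van Trees inequality [10]. Suppose that a scalar parameter has an absolutely continuous, compactly supported prior density with Fisher information $I_0$, and that a smooth model has information at most $I$. Then every estimator has mean square error at least $1/(I+I_0)$. The inequality may be applied conditionally on other, independent parameters.

One observation carries information $\int\phi_n^2\gamma/(1+u)\le1+o(1)$ about $a_n$. Up to a negligible term, the posterior mean $\bar a_n$ therefore satisfies

$$E\bar a_n^2=Ea_n^2-E(a_n-\bar a_n)^2\le\frac{s_n}T-\frac1{(1+o(1))T+T/s_n}=\frac{1+o(1)}T\,\frac{s_n^2}{1+s_n}.$$

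Choose $p$ as in (2.6). By (3.1),

$$\bar\varepsilon^2\le(1+o(1))\sum\omega_n^2E\bar a_n^2\le(1+\delta+o(1))\,\varepsilon^2\operatorname{eff}(\tau).\tag{3.2}$$

When $\tau\to0$, this says that only a vanishing fraction of the nonlinear part of the score can be learned.

Now take $\mathbf A=e^{-\boldsymbol\Theta}$, with the $\Theta_{ij}$, $i<j$, independent of density $h^{-1}\cos^2(\pi\theta/2h)$ on $[-h,h]$. Let $h=r/\sqrt{\mathcal I}$ for a fixed $r$, so that $h\to0$. The prior information is $\pi^2/h^2$. Proposition 3.1 and (3.2) give, for every estimator,

$$\mathcal I\,E(\hat\Theta_{ij}-\Theta_{ij})^2\ge[1+\delta+\pi^2/r^2+o(1)]^{-1}.\tag{3.3}$$

Given $\hat{\mathbf B}$, permute and scale its rows into the form $\mathbf I+\mathbf N$, where $\mathbf N$ has zero diagonal and least norm. Put $\mathbf N=0$ if this is impossible. Let $\hat\Theta_{ij}$ be $(N_{ij}-N_{ji})/2$, clipped to $[-h,h]$.

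If $\mathcal{ID}\le\Lambda$, the contamination coefficients are $N_{ij}-\Theta_{ij}+O(1/\mathcal I)$. In all cases, $\mathcal I(\hat\Theta_{ij}-\Theta_{ij})^2\le4r^2$. Hence, for $\Lambda\ge4r^2$, the average of $\mathcal I(\hat\Theta_{ij}-\Theta_{ij})^2$ over the pairs is at most $\min(\mathcal{ID},\Lambda)+o(1)$. By Lemma 3.1, densities outside the class contribute $o(1)$ to the mean of this bounded loss. Apply (3.3), then let $r\to\infty$ and $\delta\to0$. ■

### C. Short Records

*Proof of Theorem 2.1:* Discarding data reduces total variation, so we may take $T=\lfloor\vartheta T_0\rfloor$ with a fixed $\vartheta\in(0,1)$. Choose an admissible $p$ with $\vartheta^2\int p^2<c_5$. By the definition of $T_0$, there is $\alpha\in(0,1/3)$ such that eventually

$$\tfrac14\sum s_n^2\le(1-3\alpha)\tfrac{K-1}2\ln\Omega.\tag{3.4}$$

In this regime, $\tau=\Omega^{-1/2+o(1)}$ and $T\ge\Omega^6$. Also $T\|\mathbf a\|^2\le\Omega^{1/2+o(1)}$ and $\|u\|_\infty\le\Omega^{-2}$ on the whole support of the prior.

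*1) The size of $\mathcal L$:* Let $y_1,\dots,y_T$ be the record of one random source. Put

$$\mathbf G=\Big(\int\phi_n\phi_{n'}\gamma\Big),\quad\mathbf D=\operatorname{diag}(\sqrt{s_n}),\quad\mathbf V=\mathbf{DGD},\quad\mathbf h=T^{-1/2}\mathbf D\sum_t\boldsymbol\phi(y_t).$$

We have $\mathbf G\le(1+o(1))\mathbf I$. The empirical Gram matrix has bias $O(\Omega^{-2})$ in operator norm and fluctuation $O_P(\Omega/\sqrt T)$ in Frobenius norm. Use $\ln(1+u)\le u-u^2/2+u^3/3$, and bound the density of $\mathbf z$ by $1+o(1)$ times the Gaussian one. The resulting Gaussian integral gives

$$2\ln\mathcal L\le\mathbf h^T(\mathbf I+\mathbf V)^{-1}\mathbf h-\ln\det(\mathbf I+\mathbf V)+o_P(1).$$

Given the true $\mathbf z$, we have $\mathbf h=\mathbf{Vz}+\mathbf h^\circ$, where $\mathbf h^\circ$ is a centered sum of independent terms with covariance at most $(1+\Omega^{-2})\mathbf V$. The quadratic form splits into three terms.

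- The term in $\mathbf z$ has mean $\operatorname{tr}[\mathbf V^2(\mathbf I+\mathbf V)^{-1}]+o(1)$ and variance $O(\operatorname{tr}\mathbf V^4)$.
- The cross term is centered and has variance $O(\operatorname{tr}\mathbf V^3)$.
- The term in $\mathbf h^\circ$ has conditional mean at most $\operatorname{tr}[\mathbf V(\mathbf I+\mathbf V)^{-1}]+o(1)$ and conditional variance $O(\operatorname{tr}\mathbf V^2+\Omega^2\tau^2/T)$.

The form is therefore at most $\operatorname{tr}\mathbf V+O_P(\sqrt{\ln\Omega})$. Consequently, $\ln\mathcal L\le\frac14\operatorname{tr}\mathbf V^2+o_P(\ln\Omega)$. By (3.4), with probability tending to one,

$$\mathcal L\le\Omega^{(1-2\alpha)(K-1)/2}.\tag{3.5}$$

*2) The second moment:* Let $\tilde{\mathcal L}_{\mathbf W}$ equal $\mathcal L_{\mathbf W}$ when all its factors satisfy (3.5), and zero otherwise. With $E_0$ denoting expectation under Gaussian noise, we have $E_0\tilde{\mathcal L}_{\mathbf W}\to1$.

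Call two unit vectors *aligned* if their squared inner product is at least $1-\Omega^{-2+2\alpha}$. Suppose that exactly $m$ rows of $\mathbf W'$ are aligned with rows of $\mathbf W$. Bounding their factors by (3.5), we get

$$E_0[\tilde{\mathcal L}_{\mathbf W}\tilde{\mathcal L}_{\mathbf W'}]\le\Omega^{(1-2\alpha)m(K-1)/2}\,E\big(1+E_0[UU']\big)^T.$$

Here $1+U=\prod_j[1+u_j(\mathbf w_j\mathbf x)]$. The function $1+U'$ is the similar product over the nonaligned rows of $\mathbf W'$, with independent draws from the prior.

The Fourier transform of each $u$ is negligible on $|\omega|\le c\Omega$, for some $c>0$. Its convolution with a Gaussian density of variance at least $\Omega^{-2+2\alpha}$ is therefore negligible. This disposes of the terms of $E_0[UU']$ with one $u$ on each side. By the Cauchy–Schwarz inequality, the other terms are $O(\max\|\mathbf a\|^3)=o(1/T)$. The last expectation is thus $1+o(1)$.

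Draw the rows of a Haar matrix one after another. The probability of $m$ alignments is at most

$$C\prod_{i\le m}\Omega^{-(1-\alpha)(K-i)}\le C\,\Omega^{-(1-\alpha)m(K-1)/2}.$$

The same bound holds for a law with bounded Haar density. The cases $m\ge1$ thus contribute $o(1)$, and the average of $\tilde{\mathcal L}_{\mathbf W}$ over $\mathbf W$ tends to 1 in $L^2$. The average of $\mathcal L_{\mathbf W}$ dominates it and has mean 1, so it tends to 1 in $L^1$. By Lemma 3.1, conditioning the prior on $\mathcal F(\varepsilon)$ changes the law by $o(1)$. ■

## IV. A Procedure Attaining the Bounds

In this section, the assumptions of Theorem 2.2 are in force.

### A. Construction of the Estimator

Fix $L'\in(L,L+1)$ and an even smooth $\chi$ with values in $[0,1]$, equal to 1 on $[-L,L]$ and compactly supported in $(-L',L')$. From now on, $e_n$, $\omega_n$ and $x_n$ refer to the full sine and cosine basis on $[-L',L']$. Put

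$$\phi_n=\chi e_n/\sqrt\gamma,\qquad\phi_n^\circ(y)=\phi_n(y)-y\int x\phi_n\gamma,\qquad\mathcal A\phi_n(y)=\phi_n'(y)-y\phi_n(y).$$

Let $\eta_k$ be the Hermite functions, orthonormal in $L^2(\mathbb R)$, with $\eta_0$ proportional to $\gamma$. Let $\hat E_2[h,h']$ be the average of $h(t)h'(t')$ over the pairs $t\ne t'$. It is unbiased for $Eh\,Eh'$.

*1) Whitening:* Use $\lceil T/\ln\Omega\rceil$ observations to estimate the covariance matrix, and discard them. Whiten the others into $\mathbf Z(t)$. For $\mathbf W\in O(K)$, put $\mathbf Y=\mathbf{WZ}$.

*2) Initial estimator:* Keeping at most $2T_0$ observations, let $\tilde{\mathbf W}$ maximize $\hat C=\hat C_1+\sqrt\kappa\,\hat C_0$ over $O(K)$, where

$$\hat C_1=\sum_i\sum_{x_n\ge\kappa}p_5(x_n)\hat E_2[\phi_n(Y_i),\phi_n(Y_i)],\qquad\hat C_0=\sum_i\sum_{3\le k\le N\Omega^2}\hat E_2[\eta_{ik},\eta_{ik}].$$

Here $\eta_{ik}=\eta_k(Y_i)\prod_{l\ne i}\eta_0(Y_l)$, $N$ is a large constant and $\kappa$ is a small one. The first contrast is tuned to the hardest sources. The second handles non-Gaussianity at lower frequencies.

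*3) Final estimator:* Take a continuous $q\ge0$ with compact support in $[0,\infty)$, and put $q_n=q(x_n)$. Using all the whitened observations, form

$$G_{ij}(\mathbf W)=\sum_nq_n\hat E_2[\mathcal A\phi_n(Y_i),\ \phi_n^\circ(Y_i)Y_j].$$

Let $\hat{\mathbf W}$ be the solution nearest to $\tilde{\mathbf W}$ of

$$\Psi_{ij}:=G_{ij}-G_{ji}=0,\qquad i<j.\tag{4.1}$$

If there is none, keep $\tilde{\mathbf W}$. The separating matrix is $\hat{\mathbf W}$ times the whitening matrix.

By integration by parts, $b_{in}:=E\mathcal A\phi_n(S_i)=E\{[\psi_i(S_i)-S_i]\phi_n(S_i)\}$. Thus (4.1) is the antisymmetric part of the estimating equations of [15], with their projection replaced by a weighted, leave-one-out projection of growing dimension.

The procedure is equivariant, so we may assume that $\mathbf Z=\mathbf{MS}$, where $\mathbf M$ is the inverse square root of the sample covariance of the discarded sources. We condition on $\mathbf M$, and still write $T$ for the remaining length. With probability tending to one,

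$$\|\mathbf M-\mathbf I\|\le T^{-1/2}\ln\Omega=o(\varepsilon/\Omega).\tag{4.2}$$

We put $\sigma=\varepsilon^2/\Omega^2$. Then $\sigma\asymp\sqrt{\Omega\ln\Omega}/T_0$, and $\varepsilon^4=o(\sigma)$ because $\beta\ge2$.

### B. Preliminary Estimates

For $f\in\mathcal F(\varepsilon)$, let $g(x)=\psi(x)-x$ and $v=f-\gamma$. Let $\tilde v$ be $v$ minus its components on $\eta_0,\eta_1,\eta_2$. Put $\tilde a_n=\int\tilde v\phi_n$ and $b_n=\int gf\phi_n$.

*Lemma 4.1:* We have $f(x)\le Ce^{-|x|/2}$. The norms $\|v\|_1$, $\|v\|_2$, $\|v\|_\infty$, $\|v'\|_2$ and $\|xv\|_2$ are $O(\varepsilon)$. Both $m_n=b_n^2$ and $m_n=(\omega_n^2+L'^2)\tilde a_n^2$ satisfy

$$(1-o(1))\varepsilon^2\le\sum m_n\le C\varepsilon^2,\qquad\sum x_n^{2\beta}m_n\le(1+o(1))\varepsilon^2.\tag{4.3}$$

*Proof:* For $x\ge0$, we have $f(x)\le\int_x^\infty|\psi|f\le[E\psi^2\,P(S>x)]^{1/2}$, and similarly for $x<0$. This gives the first bound.

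The Gaussian Poincaré inequality, applied to $\sqrt{f/\gamma}$, gives $1-(\int\sqrt{f\gamma})^2\le Eg^2/4$. This bounds $\|v\|_1$ and $\|v\|_2$. Next, $v'+xv=-gf$ gives $\|v'\|_2^2+\|xv\|_2^2=\|gf\|_2^2+\|v\|_2^2$. Finally, $\|v\|_\infty^2\le\|v\|_2\|v'\|_2$.

On $[-L',L']$, put $u=v/\gamma$, so that $u=O(\varepsilon)$ and $u'=-(1+u)g$. Interpolation between (2.1) and (2.2) shows that $g,\dots,g^{(\beta-1)}$ tend to zero uniformly there. The same is then true of $u,\dots,u^{(\beta)}$, and $u^{(\beta+1)}=-(1+u)\psi^{(\beta)}+o(1)$.

The $b_n$ are the Fourier coefficients of $-\chi\sqrt\gamma\,u'$. Parseval's identity, with (2.1)–(2.3), gives (4.3) for $b_n^2$.

The $\tilde a_n$ are the Fourier coefficients of $h=\chi\sqrt\gamma\,\tilde u$, where $u-\tilde u$ is a quadratic polynomial with coefficients $O(\varepsilon)$. The upper bounds follow as before. For the lower bound,

$$\sum m_n\ge\|h'+xh/2\|_2^2\ge\int_{-L}^L\tilde u'^2\gamma.$$

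Since $-\tilde u'$ equals $\psi$ plus an affine function, up to $O(\varepsilon^2)$ in $L^2[-L,L]$, we may apply (2.3). ■

Call a vector function $\xi(\mathbf y)$ *regular* if it is a sum of boundedly many terms $P(\mathbf y)\mathbf h(y_i)$ with two properties:

- $P$ and each of its derivatives are bounded by fixed polynomials;
- $\|\mathbf c^T\mathbf h^{(k)}\|_{L^2(\mathbb R)}\le C_k\Omega^k\|\mathbf c\|$ for all $\mathbf c$ and $k$.

The vectors appearing in $\hat C_0$, $\hat C_1$ and $G_{ij}$ are regular, after division by $\Omega$ in the case of $\mathcal A\phi_n$. If $\xi$ is regular, so is $\Omega^{-1}y_j\partial_i\xi$, and $\|\xi(\mathbf y)\|$ is at most $\sqrt\Omega$ times a polynomial. The density of $\mathbf Y$ decays exponentially, so $E[\mathbf c^T\xi(\mathbf Y)]^2\le C\|\mathbf c\|^2$. The covariance $\boldsymbol\Gamma$ of $\xi(\mathbf Y)$ thus satisfies $\|\boldsymbol\Gamma\|\le C$ and $\operatorname{tr}\boldsymbol\Gamma^2\le C\Omega$.

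For a regular $\xi$ and nearby $\mathbf W,\mathbf W'\in O(K)$, we also have

$$\|E\xi(\mathbf{WMS})-E\xi(\mathbf W'\mathbf S)\|\le C\varepsilon\|\mathbf W-\mathbf W'\|+C\|\mathbf M-\mathbf I\|.\tag{4.4}$$

To see this, let $F$ be the density of $\mathbf S$. Its derivative under a linear change of variables is a combination of the $\partial_i(s_jF)$. Under a rotation, it is a combination of the $[g_i(s_i)s_j-g_j(s_j)s_i]F$. By Lemma 4.1, these have norms $O(1)$ and $O(\varepsilon)$, respectively, in every polynomially weighted $L^2$ space. The Cauchy–Schwarz inequality gives (4.4).

We shall use the decomposition

$$\hat E_2[h,h']=Eh\,Eh'+(\hat E-E)[h\,Eh'+h'Eh]+\hat E_2[h-Eh,\,h'-Eh'],$$

whose terms we call the *mean*, *linear* and *degenerate* parts.

*Lemma 4.2:* a) Let $H_{\mathbf W}(\mathbf z)$ be real functions bounded by 1 for $\|\mathbf z\|\le\ln^2\Omega$. Assume that they and their derivatives in $\mathbf W$ are bounded by a polynomial in $\Omega$ and $\|\mathbf z\|$. Then, with probability tending to one, for all $\mathbf W$,

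$$|(\hat E-E)H_{\mathbf W}|\le(EH_{\mathbf W}^2/T)^{1/2}\ln\Omega+T^{-1}\ln^2\Omega.$$

b) Let $U(\mathbf W)$ be the degenerate part of $\sum_n\hat E_2[\xi_n,\xi_n]$, with $\xi$ regular. Assume that $\mathcal W\subset O(K)$ is covered by $O(\Omega^d)$ balls of radius $1/\Omega$, where $d\ge0$. Assume also that $\operatorname{tr}\boldsymbol\Gamma^2\le(\nu+o(1))\Omega$ on $\mathcal W$, where $\nu>0$. Then

$$\sup_{\mathcal W}|U|\le\big(2\sqrt{\nu d}+o_P(1)\big)\sqrt{\Omega\ln\Omega}\,/\,T.$$

*Proof:* Condition on $\|\mathbf Z(t)\|\le\ln^2\Omega$ for all $t$. This changes probabilities and moments negligibly. Part a) follows from Bernstein's inequality on a net of polynomial size.

For b), fix $\mathbf W$. Let $\xi_t$ be the centered vectors, which have norm at most $\Omega^{1/2+o(1)}$, and let $\Sigma_t$ be their partial sums. Then $T(T-1)U/2=\sum_t\xi_t^T\Sigma_{t-1}$ is a martingale, with predictable variation $\sum_t\|\boldsymbol\Gamma^{1/2}\Sigma_{t-1}\|^2$.

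We use Bousquet's inequality [4] in the following form. Consider a sum of $t$ independent centered vectors with norm at most $b$ and a common law of covariance $\mathbf Q$, and put $m=\sqrt{t\operatorname{tr}\mathbf Q}$. Its norm exceeds $m+\sqrt{2x(t\|\mathbf Q\|+2bm)}+bx/3$ with probability at most $e^{-x}$. Take $x=\ln^2\Omega$. Except with negligible probability, for all $t\le T$,

$$\|\Sigma_t\|\le C\sqrt{T\Omega},\qquad\|\boldsymbol\Gamma^{1/2}\Sigma_t\|\le\sqrt{t\nu\Omega}+o(\sqrt{T\Omega}).$$

Stop the martingale when these bounds fail. Its increments are then at most $b=\Omega^{1+o(1)}\sqrt T$, and its variation is at most $V=(1+o(1))T^2\nu\Omega/2$. By Freedman's inequality [9], it exceeds $y$ in modulus with probability at most $2\exp[-y^2/(2V+2by)]$. Hence, for $x\le\ln\Omega$ and up to a negligible term,

$$P\big(T|U|>x\sqrt{2\nu\Omega}\big)\le2e^{-(1-o(1))x^2/2}.\tag{4.5}$$

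By polarization, each derivative of $U$ on $O(K)$ is $\Omega$ times a difference of statistics of the same type. Apply (4.5) to these, with $x=\ln\Omega$, on a net of polynomial size. The second derivatives being polynomially bounded, we find that the first derivatives are uniformly $O_P(\Omega^{3/2}\ln\Omega/T)$. It thus suffices to bound $U$ on a net of $\mathcal W$ with mesh $1/(\Omega\ln^2\Omega)$. This net has at most $\Omega^{d+o(1)}$ points, and (4.5) completes the proof. ■

### C. Asymptotic Properties of the Initial Estimator

*Proposition 4.1:* Choose $L'$ close enough to $L$, then $N$ large enough, then $\kappa$ small enough. Then $\tilde{\mathbf W}$ is within $o_P(1/\Omega)$ of a signed permutation matrix.

*Proof:* We may assume that the number of observations used is $(\vartheta+o(1))T_0$, with $1<\vartheta\le2$. Choose $L'$ with $\sqrt{L'/L}<\vartheta$. Put $\theta_j^2=1-\max_iW_{ij}^2$.

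Fix a small $\alpha\in(0,1/2)$, which does not enter the procedure. Say that row $i$ and source $j$ are aligned if $W_{ij}^2\ge1-\Omega^{-2+2\alpha}$. The constants $C$ and $c$ in the displayed inequalities do not depend on $\kappa$ or $\alpha$.

*1) The Hermite contrast:* Regard $\eta_{ik}$ as a function $\eta_{k,\mathbf w_i}$ of $\mathbf z$. The generating function of the Hermite polynomials gives

$$\langle\eta_{k,\mathbf w},\eta_{l,\mathbf w'}\rangle=1_{k=l}\,\langle\mathbf w,\mathbf w'\rangle^k\quad\text{in }L^2(\mathbb R^K).$$

Let $\Pi_{\mathbf W}$ be the orthogonal projector on the functions used in $\hat C_0$, and let $F_{\mathbf M}$ be the density of $\mathbf Z$. The mean part of $\hat C_0$ is $\|\Pi_{\mathbf W}F_{\mathbf M}\|^2$. Expanding $\prod(\gamma+v_j)$, we get $\Pi_{\mathbf W}F_{\mathbf M}=\Pi_{\mathbf W}(F_1+F_2)$, where

$$F_1=\sum_j\sum_{3\le k\le N\Omega^2}h_{jk}\eta_{k,\mathbf e_j},\qquad h_{jk}=\|\gamma\|_2^{K-1}\int v_j\eta_k.$$

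Here the $\mathbf e_j$ are the coordinate vectors, and $\|F_2\|\le C(\varepsilon^2+\|\mathbf M-\mathbf I\|)=o(\sqrt\sigma)$. By the Cauchy–Schwarz inequality,

$$\sum_i\Big(\sum_jh_{jk}W_{ij}^k\Big)^2\le\sum_{i,j}h_{jk}^2W_{ij}^{2k-2}\le\sum_jh_{jk}^2(1-\theta_j^2)^{k-2}.$$

Consequently,

$$\ell:=\|F_1-\Pi_{\mathbf W}F_1\|^2\ge\sum_j\ell_j,\qquad\ell_j=\tfrac16\sum_{3\le k\le N\Omega^2}h_{jk}^2\min(1,k\theta_j^2).$$

The mean part of $\hat C_0(\mathbf W)-\hat C_0(\mathbf I)$ is at most $-\ell+2\sqrt\ell\|F_2\|+\|F_2\|^2$. Its linear part is $2(\hat E-E)(\Pi_{\mathbf W}-\Pi_{\mathbf I})F_{\mathbf M}$. This function has $L^2$ norm at most $\sqrt\ell+2\|F_2\|$ and supremum $O(\varepsilon\sqrt\Omega)$. With $U_0$ denoting the degenerate part, Lemma 4.2 gives, uniformly in $\mathbf W$,

$$\hat C_0(\mathbf W)-\hat C_0(\mathbf I)\le-\tfrac12\sum_j\ell_j+U_0(\mathbf W)+o_P(\sigma).\tag{4.6}$$

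*2) The signal of one source:* Define the seminorm $|h|_*^2=\sum_{x_n\ge\kappa}p_5(x_n)(\int h\phi_n)^2$. It satisfies $|h|_*\le C\|h\|_2$ and $|h|_*\le C\Omega^{-1}\|h\|_{H^1}$, the norms being taken on $[-L',L']$. It is negligible on functions with bounded derivatives of all orders. In particular, $|f_j|_*^2=O(\sigma)$.

Take $m_n=(\omega_n^2+L'^2)\tilde a_n^2$ for source $j$, and split $\tilde v_j$ at the Hermite degree $J$. The lower part has squared $H^1$ norm at most $C\sum_{3\le k\le J}kh_{jk}^2$. By Lemma 4.1, the upper part has squared $L^2$ norm at most $C\varepsilon^2/J$. Thus, for fixed $x>0$,

$$\sum_{x_n\le x}m_n\le C\sum_{3\le k\le J}kh_{jk}^2+Cx^2\Omega^2\varepsilon^2/J.\tag{4.7}$$

Take $x=2$ and $J=N\Omega^2$. By (4.3), the left side is eventually at least $\varepsilon^2/2$. For $N$ large enough, we get

$$\ell_j\ge c\,\sigma\min(1,\Omega^2\theta_j^2).\tag{4.8}$$

If source $j$ is not aligned, take instead $x=\kappa$ and $J=\kappa\Omega^2$. Then $\theta_j^2\ge1/J$, and (4.7) gives $\Omega^{-2}\sum_{x_n\le\kappa}m_n\le C\kappa(\ell_j+\sigma)$. On the other hand,

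$$|f_j|_*^2=\Omega^{-2}\sum_{x_n\ge\kappa}r_5(x_n)m_n+o(\sigma),\qquad\sum_nr_5(x_n)m_n\ge(c_5-o(1))\varepsilon^2,$$

the last inequality coming from (4.3). For small $\kappa$, every nonaligned source therefore satisfies

$$|f_j|_*^2+\tfrac12\sqrt\kappa\,\ell_j\ge(c_5-C\kappa-o(1))\,\sigma.\tag{4.9}$$

*3) The mean part of $\hat C_1$:* This part is $\sum_i|f_{\mathbf w_i}|_*^2$, where $f_{\mathbf w}$ is the density of $\mathbf{wZ}$. Write $\mathbf{wZ}=\rho S_j+V$, where $j$ indexes the largest $|w_j|$ and $V$ is independent of $S_j$. By symmetry, assume that $\rho>0$.

Suppose first that $\mathbf w$ is not aligned. The characteristic function of $V$ is within $O(\varepsilon)$ of a Gaussian one with variance at least $\Omega^{-2+2\alpha}/2$. It is thus $O(\varepsilon)$ for $|\omega|\ge\kappa\Omega/2$. The part of $f_{\mathbf w}$ at these frequencies then has $L^2$ norm $O(\varepsilon^2)$. The remaining part is negligible in $|\cdot|_*$, because $\chi/\sqrt\gamma$ is smooth. Hence $|f_{\mathbf w}|_*^2=o(\sigma)$.

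Suppose now that $\mathbf w$ is aligned with source $j$. Then $\rho=1+o(1/\Omega)$ and $V=o_P(1)$. Up to a negligible Gaussian term, $f_{\mathbf w}$ is the mean over $V$ of $\rho^{-1}v_j((\cdot-V)/\rho)$. This function always has seminorm $O(\sqrt\sigma)$, so only small $V$ matter. Removing the dilation then costs $O(|\rho-1|\varepsilon)$. Translating the factor $\chi/\sqrt\gamma$ together with $v_j$ costs $O(|V|\varepsilon/\Omega)$. A common translation of both preserves the energy at each frequency. Hence

$$|f_{\mathbf w}|_*^2\le|f_j|_*^2+o(\sigma).$$

For $\mathbf w=\mathbf e_j$, equality holds up to $o(\sigma)$. Indeed, $E|V|=o(1/\Omega)$, and translation moves $v_j$ by $O(|V|\varepsilon)$ in $L^2$.

By Lemma 4.2a), the linear part of $\hat C_1$ is uniformly $o_P(\sigma)$. Let $U_1$ be its degenerate part. Together with (4.6), we obtain

$$\hat C(\mathbf W)-\hat C(\mathbf I)\le-\sum_{j\text{ nonaligned}}|f_j|_*^2-\tfrac12\sqrt\kappa\sum_j\ell_j+U_1+\sqrt\kappa\,U_0+o_P(\sigma).\tag{4.10}$$

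*4) The noise:* Consider the matrices with exactly $m$ nonaligned sources, and hence $m$ nonaligned rows. They lie within $O(\Omega^{-1+\alpha})$ of finitely many copies of $O(m)$. They are therefore covered by $O(\Omega^d)$ balls of radius $1/\Omega$, with $d=m(m-1)/2+K^2\alpha$.

By Lemma 4.1, the one- and two-dimensional marginal densities of $\mathbf Y$ converge uniformly to the standard Gaussian ones. Moreover, $\int(\sum c_n\phi_n)^2\gamma\le\sum c_n^2$. The variables $\sqrt{p_5(x_n)}\,\phi_n(Y_i)$ of the nonaligned rows thus have covariance at most $(1+o(1))\operatorname{diag}(p_5(x_n))$. By (2.5), we may take $\nu=2mL'c_5/\pi$ in Lemma 4.2b).

The term of $U_1$ belonging to an aligned row depends only on that row, which ranges over caps of radius $O(\Omega^{-1+\alpha})$. For this term, $d=K^2\alpha$ suffices. Using $m\le K$ and the definition of $T_0$, we get

$$U_1\le\Big(mc_5\,\vartheta^{-1}\sqrt{L'/L}+C\sqrt\alpha+o_P(1)\Big)\sigma.$$

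Also $|U_0|\le(C+o_P(1))\sigma$ on all of $O(K)$. For $m\ge1$, (4.9) now shows that the right side of (4.10) is negative once $\kappa$ and $\alpha$ are small. Hence $\tilde{\mathbf W}$ has $m=0$ with probability tending to one.

For $m=0$, both $U_1$ and $U_0$ are at most $(C\sqrt\alpha+o_P(1))\sigma$. At $\tilde{\mathbf W}$, (4.8) and (4.10) then give

$$\sqrt\kappa\sum_j\min(1,\Omega^2\theta_j^2)\le C\sqrt\alpha+o_P(1).$$

Since $\alpha$ is arbitrarily small, the result follows. ■

### D. Asymptotic Properties of the Final Estimator

The contrast and the set of solutions of (4.1) are invariant under signed permutations of the rows. We may thus assume that $\tilde{\mathbf W}=\mathbf I+o_P(1/\Omega)$. Put

$$H_i=\sum_nq_nb_{in}^2,\qquad V_i=\sum_nq_n^2b_{in}^2+\frac{\varepsilon^2L'}{\tau L}\int_0^\infty x^2q^2.$$

Let $\Psi_{ij}^0$ be the value of $\Psi_{ij}$ computed from the true sources.

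*Proposition 4.2:* Assume that $\min_iH_i\ge c\varepsilon^2$ for some $c>0$. Then, with probability tending to one, $\hat{\mathbf W}=e^{\hat{\boldsymbol\Theta}}$, where

$$\hat\Theta_{ij}=-\frac{\Psi^0_{ij}}{H_i+H_j}+o_P(\mathcal I^{-1/2}),\qquad E(\Psi_{ij}^0)^2\le\frac{V_i+V_j}T+o(\varepsilon^4/\mathcal I).$$

*Proof:* By Proposition 2.1, $\varepsilon^4/\mathcal I\asymp\varepsilon^2/T+\Omega^3/T^2$ and $\mathcal I/\Omega^2\to\infty$. Let $\xi$ and $\zeta$ have components $\sqrt{q_n}\,\mathcal A\phi_n(Y_i)$ and $\sqrt{q_n}\,\phi_n^\circ(Y_i)Y_j$. Denote their means by $\bar\xi$ and $\bar\zeta$. Both $\xi/\Omega$ and $\zeta$ are regular.

*1) The Jacobian:* At $\mathbf Y=\mathbf S$, we have $\bar\xi_n=\sqrt{q_n}\,b_{in}$ and $\bar\zeta=0$. The derivative of $\bar\zeta_n$ along $\mathbf Y=(\mathbf I+\theta\mathbf N)\mathbf S$ is

$$\sqrt{q_n}\,[N_{ij}b_{in}+(N_{ij}+N_{ji})k_{in}],\qquad k_{in}=E[S_i\phi_n^\circ(S_i)]=\int x\phi_nv_i.\tag{4.11}$$

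Note that $\sum_nk_{in}^2=O(\varepsilon^2)$. For antisymmetric $\mathbf N$, the derivative of $E\Psi_{ij}$ is thus $(H_i+H_j)N_{ij}$.

Now let $\mathbf W$ range over a ball of radius $\varrho/\Omega$ around $\mathbf I$, where $\varrho\to0$ slowly. Let $\partial$ denote differentiation along a rotation. Apply (4.2) and (4.4) to $\xi$, $\zeta$ and their derivatives. We find that $\bar\xi$ and $\partial\bar\zeta$ stay within $o(\varepsilon)$ of their values at $\mathbf Y=\mathbf S$, while $\|\partial\bar\xi\|=O(\varepsilon\Omega)$ and $\|\bar\zeta\|=o(\varepsilon/\Omega)$. The mean part of $\partial G_{ij}$ therefore moves by $o(\varepsilon^2)$.

The linear part of $\partial G_{ij}$ averages a function with root mean square $O(\varepsilon\Omega)$, bounded by $\varepsilon\Omega^{3/2+o(1)}$ for $\|\mathbf z\|\le\ln^2\Omega$. By Lemma 4.2a), it is $o_P(\varepsilon^2)$. By polarization and Lemma 4.2b) with $d=0$, the degenerate part is $o_P(\Omega^2\sqrt{\Omega\ln\Omega}/T)=o_P(\varepsilon^2)$.

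Thus, uniformly on the ball, the Jacobian of $\Psi$ with respect to $\boldsymbol\Theta$ is $\operatorname{diag}(H_i+H_j)+o_P(\varepsilon^2)$.

*2) The variance:* At $\mathbf Y=\mathbf S$, write $G_{ij}=T^{-1}\sum_t\hat g_{it}S_j(t)$. Here $\hat g_{it}=\sum_nq_n\hat b_{in}^{(t)}\phi_n^\circ(S_i(t))$, and $\hat b_{in}^{(t)}$ is the average of $\mathcal A\phi_n(S_i)$ over the times other than $t$. By Lemma 4.1,

$$E\Big[\sum c_n\phi_n^\circ(S_i)\Big]^2\le(1+o(1))\sum c_n^2,\qquad E[\mathcal A\phi_n(S_i)]^2\le(1+o(1))(\omega_n+C)^2.$$

Hence $EG_{ij}^2=E\hat g_{it}^2/T\le(1+o(1))V_i/T$. Moreover,

$$E[G_{ij}G_{ji}]=T^{-2}\sum_{t,t'}E[\hat g_{it}S_i(t')]\,E[\hat g_{jt'}S_j(t)].$$

Each factor is $O(\varepsilon^2)$ for $t=t'$, and $O(\Omega/T)$ otherwise. This sum is thus $o(\varepsilon^4/\mathcal I)$, which proves the variance bound.

*3) The whitening error:* Take $\mathbf W=\mathbf I$ and put $\Delta=\|\mathbf M-\mathbf I\|$. By (4.11), and by (4.4) applied to the derivatives of $\zeta$, we have $\|\bar\zeta\|\le C(\varepsilon\Delta+\Omega\Delta^2)=O(\varepsilon\Delta)$. Passing from $\mathbf S$ to $\mathbf{MS}$ therefore changes the three parts of $G_{ij}$ as follows:

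- the mean part changes by $O(\varepsilon^2\Delta)$;
- the linear part changes by $O(\Omega\Delta/\sqrt T)$ in root mean square, by (4.4) and regularity;
- the degenerate part changes by $O(\Delta\Omega^{5/2}/T)$ in root mean square.

For the last bound, differentiate along the segment from $\mathbf I$ to $\mathbf M$, and recall that a degenerate statistic of regular vectors has variance $O(\Omega/T^2)$. By (4.2), all three changes are $o(\varepsilon^2\mathcal I^{-1/2})$.

We have shown that $\Psi_{ij}(\mathbf I)/(H_i+H_j)=O_P(\mathcal I^{-1/2})=o_P(\varrho/\Omega)$. By step 1 and the contraction principle, with probability tending to one, (4.1) has exactly one solution in the ball, and it has the stated expansion. Both this solution and $\tilde{\mathbf W}$ are within $o_P(\varrho/\Omega)$ of $\mathbf I$, so it is the one selected. ■

### E. Choice of the Weights

*Proof of the upper bound in Theorem 2.2:* The overall matrix is $e^{\hat{\boldsymbol\Theta}}\mathbf M$, and $\|\mathbf M-\mathbf I\|=o(\mathcal I^{-1/2})$. The contamination coefficients are thus $\hat\Theta_{ij}+o_P(\mathcal I^{-1/2})$. Since the loss is truncated, Proposition 4.2 reduces the problem to finding, for each $\delta>0$, an $L'$ and a $q$ such that $\min_iH_i\ge c\varepsilon^2$ and eventually

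$$\frac{(H_i+H_j)^2}{V_i+V_j}\ge2(1-\delta)\,\varepsilon^2\operatorname{eff}(\tau).\tag{4.12}$$

If $\tau_*>0$, take $q=q_{\lambda\mu}$. By (4.3),

$$2H_i-V_i\ge\varepsilon^2\Big(\lambda-\mu-\frac{L'}{\tau L}\int_0^\infty x^2q^2-o(1)\Big).$$

Choose the maximizer in (2.4) if $\tau_*<\infty$, and $\lambda=1$ with $\mu$ small if $\tau_*=\infty$. Take $L'$ near $L$. Both requirements then follow, using $H^2/V\ge2H-V$.

If $\tau_*=0$, take $q=p_3$. By (2.5) and (4.3), $H_i\ge(c_3-o(1))\varepsilon^2$ and $V_i\sim c_3\varepsilon^2L'/(\tau L)$. Since $\operatorname{eff}(\tau)\sim c_3\tau$, (4.12) again holds for $L'$ near $L$. ■

The factor $1/\operatorname{eff}(\tau)$ is due to ignorance of the densities. If they are known, replace $\operatorname{diag}(q_n)$ by the orthogonal projector on the sine and cosine parts of the $K$ vectors $(b_{in})_{x_n\le x}$. The proof of Proposition 4.2 applies unchanged. The projector has rank at most $2K$, so now

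$$V_i=H_i+O(\Omega^2/T),\qquad H_i\ge(1-x^{-2\beta}-o(1))\varepsilon^2.$$

The low rank also reduces the variance of the degenerate statistics to $O(1/T^2)$, so the expansion holds with $\mathcal I=2T\varepsilon^2$. Letting $x$ grow gives the contamination $1/(2T\varepsilon^2)$ throughout the range of Theorem 2.2.

## V. Some Numerical Values

For $\beta=2$, we have $c_3\approx1.44$ and $c_5\approx2.10$. The two critical lengths are

$$T_0\asymp\varepsilon^{-13/4}\sqrt{\ln(1/\varepsilon)},\qquad T_1\asymp\varepsilon^{-7/2},$$

whereas (1.1) becomes small as soon as $T\gg\varepsilon^{-2}$.

The objective in (2.4) is concave. For $\tau\ge\frac23(35/3)^{3/4}\approx4.2$, its optimality conditions hold at $\lambda=1$ and give

$$\operatorname{eff}(\tau)=1-\tfrac73\,(35\tau/2)^{-4/7}.$$

Asymptotically, an efficiency of 80% thus requires $T\approx4.2\,T_1$, and one of 90% requires $T\approx14\,T_1$.

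## VI. Conclusion

On the class $\mathcal F(\varepsilon)$, we have found the record length at which blind separation becomes possible and the minimax error beyond it, both with exact constants. The classical statement that unknown densities cost nothing holds uniformly only for $T\gg T_1$. Between $T_0$ and $T_1$, the contamination decreases like $T^{-2}$, and a weighted form of the Pham–Garat projection is optimal.

The results assume a fixed number of sources, an integer $\beta\ge2$, and non-Gaussianity visible in a fixed interval. The procedure uses the constants of the class, and its initial step is a global search over $O(K)$. We have not treated adaptation to unknown constants or the critical window $T\sim T_0$.
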